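# Exact Rates, Wrong Molecules: Limits of Discrete Guidance in Multimodal Generative Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal flow generates coordinates with an ODE and atom types by unmasking. TFG-Flow (Lin et al., 2025) estimates the guided rate matrix of such a flow from a number of posterior samples that is logarithmic in the number $n$ of atoms. We ask whether this guarantee extends to the generated molecule. We assume an exact model, continuous time, exact posterior samples, and a predictor of the atom types alone. For such a predictor, TFG-Flow leaves the velocity unguided.

We show that the output can be wrong even when the omitted velocity correction has vanishing energy. In a rotation-invariant example, that energy is at most $n^{-c}$, for any fixed $c<1/16$, and the predictor is bounded below by a constant. The target has the desired property with probability at least $0.99$. The output has it with probability at most $0.01$, for every number of samples.

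In a second example, the correction and its Jacobian have energy $O(1/\log n)$, and exact rates approximately sample the tilt by the *reciprocal* of the predictor. This scale is sharp. At energy $D/\log n$, Jacobian included, with $D$ fixed and $n$ large, the best worst-case total variation error of guidance that only chooses atom types is $\Theta(\min\{1,\sqrt D\})$.

## 1 Introduction

Generative models for science often produce discrete and continuous data together. In Multiflow (Campbell et al., 2024), coordinates follow a deterministic flow while types are revealed one at a time. Training-free guidance aims to turn such a sampler for a law $p$ into a sampler for $q\propto fp$, using only a predictor $f$ of clean data.

TFG-Flow (Lin et al., 2025) gives a theory for this task. Its Theorem 3.2 identifies a guided velocity and a guided rate matrix that together generate $q$. Its Theorem 3.4 shows that $O(\varepsilon^{-2}\log n)$ posterior samples estimate the rate matrix at a fixed time to accuracy $\varepsilon$, if $f$ is bounded below. The velocity is handled by a gradient step that has no accuracy guarantee. When $f$ depends only on atom types, as the chemical formula does, this step is zero.

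Do accurate rates then give accurate atom types? They cannot if the coordinates fix the types before any type is revealed, because in that case the velocity has to do all the guiding. The meaningful question is therefore the following.

*If the velocity needs almost no correction, is accurate discrete guidance enough?*

There are good reasons to expect so. In a purely discrete flow, exact rates are exact. In a purely continuous flow, omitting a correction of energy $\mathcal E_0$ costs at most $\sqrt{\mathcal E_0/2}$ in total variation. The same bound holds for a multimodal model whose coordinates follow the usual SDE. We show that the answer is nevertheless negative when an ODE is combined with jumps.

In the idealized setting of Section 3, our contributions are as follows.

- **Guidance can be blocked (Theorem 1).** Omitting a correction of polynomially small energy can cause error close to 1, for every number of samples. A sufficiently small inverse polynomial is harmless for predictors bounded below (Theorem 3).
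- **Guidance can be reversed (Theorem 2).** Exact rates can approximately generate $p/f$ instead of $pf$, although both the correction and its Jacobian have vanishing energy.
- **The threshold with Jacobian control is $1/\log n$ (Corollary 4).** The lower bound holds for every rule for choosing the types, including trained ones. Exact rates match it up to a constant.

## 2 Preliminary

### 2.1 Multimodal flow model

**Molecules.** A molecule is $G=(X,a)$. Its types are $a\in\mathcal A^n$, with $\mathcal A$ finite. Its centered coordinates $X$ lie in a space that we identify with $\mathbb R^{3\times(n-1)}$. Every data law $p$ below has bounded $X$.

**The interpolant.** At time $t$ the coordinates are $X_t=tX+(1-t)W$, where $W$ is standard Gaussian. Each type is unmasked at an independent uniform time, and $a_t$ denotes the unmasked part. We call the list of unmasking times the *clock*. We use the variables
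$$\tau=\log\frac t{1-t},\qquad z=\frac{X_t}{1-t}=e^\tau X+W .$$

**The sampler.** Let $m^p=\mathbb E_p[X\mid z,a_t]$. The rectified-flow velocity $v^p=(m^p-X_t)/(1-t)$ becomes
$$dz/d\tau=e^\tau m^p .\tag{1}$$
Each masked atom jumps at rate $1/(1-t)$ and draws its type from the posterior given $(z,a_t)$. This rate does not depend on the state, so the clock can be drawn in advance.

**Fact 1.** *Given the clock, the sampler and the interpolant have the same law at each time.* This follows from the continuity equation between jumps and from Bayes' rule at jumps.

### 2.2 Guided flow

Let $f:\mathcal A^n\to[\underline f,1]$ with $\underline f>0$. Put $\bar f=\mathbb E_pf$ and $q=fp/\bar f$. The guided flow of Lin et al. is the sampler above with $q$ in place of $p$.

Write $h=\mathbb E_p[f\mid z,a_t]$. Guidance multiplies each jump probability by the ratio of $h$ after the jump to $h$ before it. It also adds to (1) the field
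$$u=\nabla_z\log h=e^\tau(m^q-m^p)=t\,(v^q-v^p).$$

**Fact 2** (Verdú, 2010). *Fix the unmasked types, and let $p_\tau,q_\tau$ be the conditional laws of $z$. Then $\frac d{d\tau}\mathrm{KL}(q_\tau\|p_\tau)=\mathbb E_{q_\tau}|u|^2$.*

Unmasking cannot decrease the divergence between the two laws of $(z,a_t)$. Hence, for every clock,
$$\int\mathbb E_q\big[|u|^2\mid\text{clock}\big]\,d\tau\le \mathrm{KL}(q\|p)\le\log(1/\underline f).\tag{2}$$

Throughout, $C$ denotes an absolute constant, $\Phi$ is the normal distribution function, and $H_n=\sum_{k\le n}1/k$.

## 3 Methodology

**Problem setup.** A *type rule* keeps the initial noise, the clock and the ODE (1), and chooses the type of each unmasked atom in any way. It may know $p$, $f$, the noise and the clock, and it may use unlimited computation.

One such rule draws $K$ independent molecules from the exact posterior, selects one with probability proportional to $f$, and copies its type (Appendix A). Its rate matrix is the expectation of the estimator in Theorem 3.4 of Lin et al. It is therefore the continuous-time form of TFG-Flow under the hypotheses of that theorem. We denote its output law by $\hat q_K$, and we write $\hat q_\infty$ when the exact guided rate matrix is used.

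We measure the omitted correction by
$$\mathcal E_0=\int\mathbb E_q|u|^2\,d\tau=\int_0^1\frac t{1-t}\,\mathbb E_q|v^q-v^p|^2\,dt,\qquad 
\mathcal E_1=\mathcal E_0+\int\mathbb E_q\|\nabla_zu\|_F^2\,d\tau ,$$
where the expectations refer to the interpolant. By Fact 2, $\mathcal E_0$ is the part of $\mathrm{KL}(q\|p)$ that the guided flow assigns to the coordinates.

### 3.1 Blocked guidance: a polynomially small correction matters

**Theorem 1** (proof in Appendix B.3). *For every $\varepsilon\in(0,1/2)$ there is a constant $\underline f>0$ with the following property. For every $c<1/16$ and all large $n$, there are an $\mathrm{SO}(3)$-invariant law $p$ with three atom types and a predictor $f(a)\in\{\underline f,1\}$ such that:*

1. *$f(a)$ is independent of $X$ under $p$, and $\mathcal E_0\le n^{-c}$;*
2. *$q(f=1)\ge1-\varepsilon$;*
3. *$\hat q_K(f=1)\le\varepsilon$ for every $K\in\{1,2,\dots,\infty\}$.*

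In the construction, the coordinates form a rank-one matrix of random scale. The types encode an alarm, which sounds just before this matrix becomes detectable in the noise. Molecules with $f=1$ sound it slightly later than the others.

Near the detection threshold, a monotone function of the singular values distinguishes the two kinds of alarm. Yet the time of the alarm remains unpredictable from the coordinates, and this makes $\mathcal E_0$ small.

By symmetry and convexity, the ODE can only increase singular values. Each trajectory must therefore survive the region of unwanted alarms before it reaches the region of wanted ones. Guidance multiplies the unwanted hazard by about $\gamma=\underline f/\bar f$. That would suffice if the two alarms competed at the same time. Because they come in sequence, it only raises a survival probability $\pi$ to at most about $\pi^\gamma$.

### 3.2 Reversed guidance: the types transmit the initial noise

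Let $q^-\propto p/f$ be the opposite tilt.

**Theorem 2** (proof in Appendix B.4). *Fix $\alpha,\beta>0$. For all large $n$ there are a law $p$ with two atom types and a predictor $f(a)$ with $\underline f=n^{-o(1)}$ such that*
$$\mathcal E_1\le \frac{C\alpha^2(\alpha^2+\beta^2)}{\log n},\qquad \mathrm{TV}(q,q^-)=2\Phi(\beta)-1+o(1),$$
*and the following hold.*

1. *$\mathrm{TV}(\hat q_\infty,q^-)\le5\beta/\alpha+o(1)$.*
2. *The output law of every type rule is at total variation distance at least $2\Phi(\mu)-1-o(1)$ from $q$, where $\mu=\frac\beta\alpha(1-e^{-\alpha^2/2})$.*

With $\alpha\gg\beta\gg1$, exact rates nearly sample the opposite tilt, which is nearly disjoint from the target. With $\alpha=1$ and $\beta\gg1$, every type rule fails. This example uses a fixed frame and is not rotation-invariant.

Here one coordinate is uniform on an interval, and the types spell out its binary digits. Each digit is revealed while it is still far below the noise level. The ODE preserves the conditional quantile of the coordinate, so the same noise biases many successive digits. The sampler thus runs the feedback code of Schalkwijk and Kailath (1966), with the initial noise as its message. Pushing one digit up pushes later digits down. For large $\alpha$, the total reaction is about twice the push.

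### 3.3 Putting the bounds together

**Theorem 3** (proof in Appendix B.5). *For every $p$ with bounded coordinates and every predictor $f(a)\in[\underline f,1]$:*

1. *$\mathrm{TV}(\hat q_\infty,q)\le\sqrt{\mathcal E_0/2}+\sqrt{H_n\mathcal E_1/2}$.*
2. *$\mathrm{TV}(\hat q_\infty,q)\le C\,(n^3H_n^3\,\mathcal E_0/\underline f)^{1/4}$.*
3. *Replace (1) by the SDE $dy=m^p\,ds+dB_s$, where $s=e^{2\tau}$, $y=e^\tau z$ and $B$ is Brownian motion. With exact guided rates, the output is within $\sqrt{\mathcal E_0/2}$ of $q$ in total variation.*

These bounds use standard tools, and their purpose is to locate the two examples. For a constant $\underline f$ as in Theorem 1, the energy $\mathcal E_0$ that the ODE tolerates is $n^{-\Theta(1)}$. The SDE tolerates any $\mathcal E_0=o(1)$. For $\mathcal E_1$, the upper and lower bounds match.

**Corollary 4.** *Fix $D>0$. Let $\mathcal R_n(D)$ be the supremum, over all $(p,f)$ with $\mathcal E_1\le D/\log n$, of the least total variation error of a type rule. For an absolute constant $c>0$,*
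$$2\Phi(c\sqrt D)-1-o(1)\ \le\ \mathcal R_n(D)\ \le\ \sqrt{D/2}+o(1).$$

## 4 Discussions and Limitations

Appendix C reviews related work. Our results do not contradict the theorems of Lin et al. They show that a better estimator of the rate matrix cannot by itself guarantee the output, even when the omitted correction has vanishing energy. By Theorem 3, using the SDE for the coordinates restores such a guarantee for exact rates.

The exponents $1/16$ and $3$ for $\mathcal E_0$ do not match, and we have not determined the true one. Theorem 1 concerns the stated estimator without temperature tuning. The lower bound for all type rules is proved only at the logarithmic scale, and it does not cover methods that change the clock or remask atoms. Both examples are synthetic and use labeled atoms, so they do not measure the size of the effect on real molecules.

## References

- Anari, Gao, Rubinstein. Parallel sampling via counting. STOC, 2024.
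- Baik, Ben Arous, Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
- Bloemendal, Virág. Limits of spiked random matrices I. Probab. Theory Relat. Fields, 2013.
- Campbell, Yim, Barzilay, Rainforth, Jaakkola. Generative flows on discrete state-spaces. ICML, 2024.
- H. Chen, Cramer, Goldwasser, de Haan, Vaikuntanathan. Secure computation from random error correcting codes. EUROCRYPT, 2007.
- S. Chen, Chewi, Li, Li, Salim, Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- Dandapanthula, Boffi. Are we really tilting? arXiv:2606.02884, 2026.
- Domingo-Enrich, Drozdzal, Karrer, Chen. Adjoint matching. ICLR, 2025.
- Dumitriu, Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.
- Huang, Huang, Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.
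- Johnstone, Klochkov, Onatski, Pavlyshyn. Spin glass to paramagnetic transition and triple point in spherical SK model. Preprint, 2021.
- G. Li, Wei, Chi, Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- R. Li, Di, Gu. Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237, 2024.
- Lin, Li, Ye, Yang, Ermon, Liang, Ma. TFG-Flow: Training-free guidance in multimodal generative flow. ICLR, 2025.
- Nisonoff, Xiong, Allenspach, Listgarten. Unlocking guidance for discrete state-space diffusion and flow models. ICLR, 2025.
- Onatski, Moreira, Hallin. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist., 2013.
- Perry, Wein, Bandeira, Moitra. Optimality and sub-optimality of PCA I. Ann. Statist., 2018.
- Schalkwijk, Kailath. A coding scheme for additive noise channels with feedback I. IEEE Trans. Inf. Theory, 1966.
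- Shayevitz, Feder. Optimal feedback communication via posterior matching. IEEE Trans. Inf. Theory, 2011.
- Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.
- Wan, Ouyang, Xie, Fang, Zha, Cheng. Discrete guidance matching. arXiv:2509.21912, 2025.

# Appendix

## A Pseudo Code for the Sampler

1. Draw the clock and a standard Gaussian $z$. Mask all types.
2. For each atom $i$, in the order given by the clock:
   - Follow (1) until the unmasking time of $i$.
   - Draw $a_1,\dots,a_K$ independently from $p(a\mid z,a_t)$.
   - Choose $k$ with probability proportional to $f(a_k)$, and give atom $i$ its type in $a_k$.
3. Follow (1) to $t=1$ and output the molecule.

For $K=\infty$, the type is drawn from $q(a^{(i)}\mid z,a_t)$.

For finite $K$, the density of the selected sample relative to the posterior is
$$a\mapsto\mathbb E\Big[\frac{Kf(a)}{f(a)+\sum_{k\ge2}f(a_k)}\Big].$$
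This is increasing in $f(a)$ and is at most $1/\underline f$. By Jensen's inequality, it is at least $K\underline f/(\underline f+(K-1)h)\ge\underline f/h$. For $K=\infty$ the density is $f/h$. Hence, for every $K$,
$$\frac{\underline f}{h}\ \le\ \frac{\text{guided jump probability}}{\text{unguided jump probability}}\ \le\ \frac1{\underline f}.\tag{3}$$

## B Omitted Mathematical Derivations

### B.1 Releasing a secret at a chosen time

**Lemma 5.** *Let $\mathbb F$ be a finite field, let $n_0$ be large, and let $0\le\tau_*\le\frac1{10}\log n_0$. A secret $\sigma\in\mathbb F$ can be encoded in $n_0$ types from $\mathbb F$, using fresh randomness, so that the following hold.*

1. *One unmasking, called the release, shows a type that is in bijection with $\sigma$ given the earlier types. Which unmasking this is depends only on the clock.*
2. *Every other type is either determined by the earlier types, or is uniform and independent of them and of $\sigma$.*
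3. *With probability at least $1-\exp(-n_0^{1/6})$, the release occurs at a time with $|\tau-\tau_*|\le n_0^{-1/4}$.*

*Proof.* Let $t_*$ correspond to $\tau_*$, and put $k=\lceil t_*n_0\rceil$. Let $y\in\mathbb F^k$ have first entry $\sigma$ and uniform remaining entries. The types are $\langle g_i,y\rangle$, for fixed vectors $g_1,\dots,g_{n_0}$.

A newly unmasked $g_i$ either lies in the span of the earlier vectors, or lies outside the span of those vectors and $e_1$, or is the first to bring $e_1$ into the span. These three cases give a determined type, a uniform type, and the release.

Now choose the $g_i$ uniformly. By union bounds, at most $k-l$ given vectors span $e_1$ with probability at most $2^{-l}$. Likewise, at least $k+l$ given vectors fail to span $\mathbb F^k$ with probability at most $2^{-l}$.

Take $l=n_0^{3/5}/3$. By Hoeffding's inequality for the number of unmasked atoms, the release lies within $n_0^{-2/5}$ of $t_*$, except with probability $\exp(-\Omega(n_0^{1/5}))$. Fix vectors for which this bound holds over the clock. These vectors span $e_1$, so a release always occurs. Finally, $d\tau/dt\le Cn_0^{1/10}$ on this interval, which gives part 3. ∎

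We encode several secrets in disjoint blocks and give unused atoms a fixed type. Our predictors are functions of the secrets. The posterior of $X$ and the secrets, under $p$ or $q$, then depends on $a_t$ only through the released secrets. We may therefore ignore all other unmaskings. A clock is *good* if every block meets the timing bound in part 3.

### B.2 Two lemmas on matrices

**Lemma 6.** *Suppose that, given the unmasked types, $X$ is an $N\times N$ matrix whose law is invariant under left and right orthogonal multiplication. Then every singular value of $z$ is nondecreasing along (1).*

*Proof.* The right side of (1) is $\nabla\Psi(z)$, where
$$\Psi(z)=\log\mathbb E\exp\big(e^\tau\langle X,z\rangle-e^{2\tau}|X|^2/2\big).$$
This function is convex and has the same invariance.

At a nonnegative diagonal $z$, conjugation by sign matrices shows that $\nabla\Psi(z)$ is diagonal. Its entries are nonnegative, because on diagonal matrices $\Psi$ is even and convex in each entry. By equivariance, $z^\top\nabla\Psi(z)$ is symmetric and positive semidefinite for every $z$. Thus $\frac d{d\tau}z^\top z\succeq0$. ∎

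Let $Y=\sqrt N\,y_1y_2^\top$, where $y_1,y_2$ are independent uniform unit vectors in $\mathbb R^N$. Let $P_\theta$ be the law of $\theta Y+W$, and let $\ell_\theta=dP_\theta/dP_0$.

**Lemma 7.** *(a) For $0\le\theta<1$, $\ \mathbb E_{P_0}\ell_\theta^2\le(1-\theta^4)^{-1/2}$.*

*(b) Fix $0<\kappa_0<\kappa_1<1/4$. There is a set $\mathcal U$ of matrices, closed under increasing singular values, such that uniformly in $\theta$,*
$$P_\theta(\mathcal U)\to0\ \text{ for }0\le\theta\le e^{-N^{-\kappa_0}},\qquad P_\theta(\mathcal U)\to1\ \text{ for }e^{-3N^{-\kappa_1}}\le\theta\le1 .$$

*Proof.* (a) Let $\rho,\rho'$ be independent copies of one coordinate of a uniform unit vector. They satisfy $\mathbb Ee^{s\rho}\le e^{s^2/2N}$. With $g$ standard normal,
$$\mathbb E_{P_0}\ell_\theta^2=\mathbb Ee^{\theta^2N\rho\rho'}\le\mathbb Ee^{\theta^4N\rho^2/2}=\mathbb Ee^{g\theta^2\sqrt N\rho}\le\mathbb Ee^{\theta^4g^2/2}=(1-\theta^4)^{-1/2}.$$

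(b) Put $\eta=N^{-2\kappa_1}$ and $\lambda=2+\eta$. In terms of the singular values $s_k$ of $z$, define
$$\Delta(z)=\prod_k(\lambda^2-s_k^2/N)_+ .$$
This is nonincreasing in each $s_k$.

**Tridiagonal model.** By invariance, take $Y=\sqrt Ne_1e_1^\top$. Apply Householder bidiagonalization, starting with the first row (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013). The numbers $\pm s_k/\sqrt N$ are then the eigenvalues of a symmetric tridiagonal matrix $T$, indexed by $0,\dots,2N-1$. It has zero diagonal and independent entries $c_i=T_{i,i+1}$. Here $\sqrt Nc_0$ is the norm of the first row of $z$, and $\sqrt Nc_i\sim\chi_{N-\lceil i/2\rceil}$ for $i\ge1$.

For $i\ge1$, clip $c_i$ to within $\eta/4$ of $\sqrt{1-\lceil i/2\rceil/N}$. The product $\eta\sqrt N$ is a positive power of $N$. So, with probability $1-o(1)$, clipping changes nothing and $|c_0^2-1-\theta^2|\le\eta$.

Let $A$ be the clipped matrix $\lambda I-T$ with index $0$ deleted. Its law does not depend on $\theta$. Its quadratic form is
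$$y^\top Ay=\sum_{i=1}^{2N-2}c_i(y_i-y_{i+1})^2+\sum_{i=1}^{2N-1}V_iy_i^2,$$
where $V_1=\lambda-c_1$ and $V_i=\lambda-c_{i-1}-c_i$ for $i\ge2$, with $c_{2N-1}=0$. From $1-x\le\sqrt{1-x}\le1-x/2$,
$$1\le V_1\le1+2\eta,\qquad \tfrac12(\eta+i/N)\le V_i\le\tfrac32\eta+i/N\quad(i\ge2).$$
In particular, $A\succ0$.

**Concentration of $\log\det A$.** Put $\omega_i=\sqrt{\eta+i/N}$. We claim that
$$(A^{-1})_{ii}=\sup_y\frac{y_i^2}{y^\top Ay}\le \frac C{\omega_i}.$$
For $i>N$, this follows from $V_i\ge1/2$. For $i\le N$, let $l=\lceil1/\omega_i\rceil$. Then $c_k\ge1/2$ for $i\le k<i+l$, and
$$y_i^2\le\frac2l\sum_{k=i}^{i+l-1}y_k^2+2l\sum_{k=i}^{i+l-1}(y_k-y_{k+1})^2\le\frac C{\omega_i}\,y^\top Ay .$$

The claim gives $|\partial_{c_i}\log\det A|=2|(A^{-1})_{i,i+1}|\le C/\omega_i$. Each $c_i$ is an $N^{-1/2}$-Lipschitz function of its own Gaussian vector. The Gaussian Poincaré inequality yields
$$\operatorname{Var}\log\det A\le\frac CN\sum_i\omega_i^{-2}\le C\log N .$$

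**Effect of the spike.** Let $g=(A^{-1})_{11}$. Since $V_1\ge1$, we have $g\le1$. The test vector $y_i=(1-\sqrt\eta)^{i-1}$ gives
$$y^\top Ay\le1+C\sqrt\eta+\frac1{N\eta}\le1+C\sqrt\eta ,$$
so $g\ge1-C\sqrt\eta$.

On the event above, Schur complementation gives $\Delta=\det A\cdot(\lambda-c_0^2g)_+$. In the first range of $\theta$, the last factor is at least $1-\theta^2\ge N^{-\kappa_0}$. In the second range, it is at most $CN^{-\kappa_1}$. By Chebyshev's inequality, the set
$$\mathcal U=\big\{\Delta\le e^{\mathbb E\log\det A}\,N^{-(\kappa_0+\kappa_1)/2}\big\}$$
has both required properties. ∎

### B.3 Proof of Theorem 1

**Construction.** Put $\pi=(\varepsilon/2)^{1/\varepsilon}$ and $\underline f=\varepsilon\pi/(1-\varepsilon+\varepsilon\pi)$. Choose $0<\kappa_0<\kappa_1<1/4$ with $\kappa_0-\kappa_1/2>\max\{2c,0\}$. Let $N$ be the largest multiple of 3 with $N^2\le3(n-1)$. Set
$$B=\lfloor N^{\kappa_0}\rfloor,\qquad\delta=N^{-\kappa_1},\qquad\nu=1/\log N .$$

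Stack $N^2/3$ of the coordinate 3-vectors into an $N\times N$ matrix, and set the other coordinates to zero. A rotation acts on this matrix by left multiplication with a block-diagonal orthogonal matrix.

Draw three independent variables: the matrix $Y$, a label $L\sim\mathrm{Bernoulli}(\pi)$, and an index $J$. The index equals $\infty$ with probability $\nu$ and is otherwise uniform on $\{1,\dots,B\}$. Define the coordinates and the *alarm slot* by
$$X=e^{-(J+1)/B-2\delta}\,Y,\qquad S=\min\{J+L,\ B+2\}.$$
In particular, $X=0$ when $J=\infty$.

For $s=1,\dots,B+2$, encode the secret $\sigma_s=(1+L)\mathbf 1\{S=s\}\in\mathbb F_3$ by Lemma 5, with $n_0=N$ and $\tau_*=s/B$. This uses $(B+2)N\le n$ atoms. Let $f=1$ if $L=1$, and $f=\underline f$ otherwise.

The law $p$ is rotation-invariant, and $L$ is independent of $X$. Our constants give $\underline f/\bar f=\varepsilon$. Hence $q(L=0)=(1-\pi)\varepsilon$, which proves part 2.

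Bad clocks have superpolynomially small probability. By (2), their contribution to $\mathcal E_0$ is negligible as well. From now on, fix a good clock. Its release times satisfy $|\tau_s-s/B|\le\delta$, so they occur in order.

For $s\le B+1$, the interpolant at time $\tau_s$, given $S=s$ and $L$, has law $P_\theta$ with
$$\theta\le e^{-N^{-\kappa_0}}\ \text{ if }L=0,\qquad e^{-3\delta}\le\theta\le e^{-\delta}\ \text{ if }L=1.\tag{4}$$

**The alarm is unpredictable.** For $s\le B+1$, define the hazards at time $\tau_s$ by
$$k_s=p(S=s\mid z,\,S\ge s),\qquad k_s^1=p(S=s,\,L=1\mid z,\,S\ge s).$$
Write $k_s$ as a ratio of densities relative to $P_0$. By (4) and Lemma 7(a), the numerator has squared $L^2(P_0)$ norm at most $B^{-2}\delta^{-1/2}$. The denominator is at least $\nu$, because of the event $J=\infty$. Therefore
$$\Theta:=\sum_{s\le B+1}\mathbb E_p[k_s^2;\,S\ge s]\le\frac2{\nu B\sqrt\delta}=O\big(N^{-\kappa_0+\kappa_1/2}\log N\big).\tag{5}$$

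**The energy is small.** After the alarm, and also after time $\tau_{B+1}$, the function $h$ does not depend on $z$. So $u=0$ there.

For $s\le B+1$, the event $\{S\ge s\}$ is the disjoint union of $\{S=s,L=1\}$ and $\{J\ge s\}$. On the second event, $L$ keeps its prior law and is independent of $z$. Thus, on $\{S\ge s\}$ and just before $\tau_s$,
$$h=\bar f+(1-\bar f)k_s^1.\tag{6}$$

Put $\tau_0=-\infty$. By Fact 2 and $\mathrm{KL}\le\chi^2$, the energy spent on $(\tau_{s-1},\tau_s)$ is at most
$$q(S\ge s)\,\frac{\operatorname{Var}_p(h\mid S\ge s)}{\mathbb E_p[h\mid S\ge s]^2}\le\underline f^{-2}\,\mathbb E_p[k_s^2;\,S\ge s].$$
Here $h$ is given by (6), and we used $q(S\ge s)=\mathbb E_p[h;S\ge s]/\bar f$. Summing over $s$, and using (5) and $n\asymp N^2$, proves part 1.

**Unwanted alarms come first.** For each value of the initial noise, follow the trajectory on which no alarm sounds. It is the same for the unguided sampler and for every $K$. Let $z_s$ be its position at $\tau_s$, and evaluate the hazards there. Let $\Sigma_s=\prod_{j<s}(1-k_j)$ be the unguided probability of reaching slot $s$.

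Let $\zeta$ be the first $s\le B+1$ with $z_s\in\mathcal U$ or $k_s>\nu$. Put $\zeta=B+2$ if there is no such slot. We claim that, averaging over the initial noise,
$$\mathbb E\,\Sigma_\zeta\le\pi+o(1),\qquad\mathbb E\sum_{s<\zeta}\Sigma_sk_s^1=o(1).\tag{7}$$

The first quantity is the probability that $S\ge\zeta$ in the unguided sampler. If $S\ge\zeta$ and $L=0$, then one of the following events occurs. We bound each using Fact 1.

- $S=B+2$. This has probability $\nu$.
- Some $s\le\min\{S,B+1\}$ has $k_s>\nu$. This has probability at most $\Theta/\nu^2=o(1)$.
- $S\le B+1$, $L=0$, and $z_s\in\mathcal U$ for some $s\le S$. Then $z_S\in\mathcal U$ by Lemma 6. This has probability $o(1)$ by (4) and Lemma 7(b).

The second quantity in (7) is the probability that $S<\zeta$ and $L=1$. This event forces $z_S\notin\mathcal U$, so (4) and Lemma 7(b) apply again.

**Guidance is blocked.** Let hats denote guided quantities, and put
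$$\gamma=\frac{(1-\nu)\underline f}{\bar f+\nu}=\varepsilon+o(1).$$
For $s<\zeta$ we have $k_s\le\nu$. So (3) and (6) give
$$\hat k_s\ge\frac{\underline f\,k_s}{\bar f+\nu}\ge-\gamma\log(1-k_s).$$
Hence $\hat\Sigma_s\le\Sigma_s^\gamma$ for all $s\le\zeta$. By Jensen's inequality and (7), the guided sampler reaches slot $\zeta$ with probability at most $(\pi+o(1))^\gamma=\varepsilon/2+o(1)$.

It remains to bound the probability $\mathbb E\sum_{s<\zeta}\hat\Sigma_s\hat k^1_s$ of an earlier alarm with $L=1$. Fix $\rho>0$. By (3) and (7), the slots with $\Sigma_s\ge\rho$ contribute at most $o(1)/(\rho\underline f)$. The other slots form a final segment, which is reached with probability at most $\rho^\gamma$. Since $\rho$ is arbitrary, the total is $o(1)$.

All estimates are uniform over $K$ and over good clocks. Thus $\hat q_K(L=1)\le\varepsilon/2+o(1)$, which proves part 3. ∎

### B.4 Proof of Theorem 2

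**Construction.** Put $M=\lfloor\frac1{20}\log n\rfloor$, $b=\alpha/\sqrt M$ and $r=\beta/\sqrt M$. Let $w_1,\dots,w_M$ be uniform signs and let $U$ be uniform on $[-1,1]$, all independent. One coordinate and the predictor are given by
$$X=b\sum_{j=1}^M2^{-j}w_j+b\,2^{-M}U,\qquad f=\exp\Big(r\sum_j(w_j-1)\Big).$$
All other coordinates are zero and can be ignored. Encode $w_j$ over $\mathbb F_2$ by Lemma 5, with $n_0=\lfloor\sqrt n\rfloor$ and $\tau_*=j\log2$.

Under $q$ and $q^-$, the signs are independent with means $\tanh r$ and $-\tanh r$, and $U$ is unchanged. The central limit theorem gives the stated value of $\mathrm{TV}(q,q^-)$. Also $\underline f=e^{-2\beta\sqrt M}=n^{-o(1)}$.

Fix a good clock. We write $\tilde O$ to hide factors $M^{o(1)}$, which may depend on $\alpha$ and $\beta$. The timing errors are $O(n^{-1/8})$, and they are absorbed in the error terms below.

Let $Z$ be $e^\tau$ times the unreleased part of $X$. Let $y$ be $z$ minus $e^\tau$ times the released part, so that $y=Z+W$ in the interpolant. Under $p$, and up to the timing error, $Z$ is uniform on $[-2b,2b]$ just before a release and on $[-b,b]$ just after it. At the $j$-th release, $y$ decreases by $bw_j$.

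When $j$ signs have been released, Bayes' rule gives
$$\log h=r\sum_{i\le j}w_i+(M-j)\log\cosh r-rM+\psi(y),\qquad
\psi(y)=\log\frac{\mathbb E_qe^{yZ-Z^2/2}}{\mathbb E_pe^{yZ-Z^2/2}}.\tag{8}$$

**The energy is small.** In the interval that ends at release $j$, we have $|Z|\le\bar Z:=2^{1-j}be^\tau\le3b$. The second derivative $\psi''$ is a difference of two posterior variances of $Z$, so $|\psi''|\le\bar Z^2$. Moreover, $|\psi'(0)|\le C(r\bar Z+\bar Z^3)$.

Since $u=\psi'(y)$ and $\mathbb E_qy^2\le C$, the integrand of $\mathcal E_1$ is at most $C(r^2\bar Z^2+\bar Z^4)$. Each of the $M$ intervals therefore contributes at most $C(r^2b^2+b^4)$. After the last release, $u=0$. This gives the stated bound for good clocks.

For any clock, $\psi'$ and $\psi''$ are differences of posterior means and variances of the scalar $W$. Since $q\le p/\underline f$, the integrand is at most $C/\underline f$. It is also at most $Ce^{2\tau}$ for $\tau\le0$. It vanishes after the last unmasking time, whose second moment in the variable $\tau$ is $O(\log^2n)$. By Cauchy–Schwarz, bad clocks contribute $o(1/n)$.

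**The conserved quantile.** Let $F(y)=\mathbb E_p\Phi(y-Z)$ and $\xi=\Phi^{-1}(F(y))$. Between releases, the flow (1) is an increasing map that transports the conditional laws of $z$. It therefore conserves $\xi$.

Let $\xi_j$ be the value before release $j$, and let $\xi_{M+1}$ be the final value. For every type rule, $\xi_1$ is the initial noise. Letting $t\to1$ shows that $\xi_{M+1}=\Phi^{-1}(\frac{1+U}2)$, where $U$ is read from the output.

Let $R=(\log M)^{1/3}$ and $v=\mathbb E_pZ^2$. As $Z$ is symmetric under $p$, Taylor's theorem gives
$$F(y)=\Phi(y)-\tfrac v2\,y\,\Phi'(y)+O(b^4).$$
On $[-3R,3R]$ we have $\Phi'\ge M^{-o(1)}$. Thus $\xi=(1-v/2)y+\tilde O(M^{-2})$ for $|y|\le2R$. In addition, $|\xi-y|\le3b$ for all $y$.

The variance $v$ drops from $4b^2/3$ to $b^2/3$ at a release. Hence, whenever $|\xi_{j+1}|\le R+1$,
$$\xi_j=\rho\,\xi_{j+1}+bw_j+\tilde O(M^{-3/2}),\qquad\rho=1-b^2/2.$$

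For a molecule in the support of $p$, define
$$\Lambda_{M+1}=\Phi^{-1}\Big(\frac{1+U}2\Big),\qquad\Lambda_j=\rho\,\Lambda_{j+1}+bw_j.\tag{9}$$
Call it *tame* if $\max_j|\Lambda_j|\le R$. By backward induction, every run with a good clock and a tame output satisfies
$$\xi_j=\Lambda_j+\tilde O(M^{-1/2})\quad\text{for all }j,\tag{10}$$
whichever rule chose the types.

We have $\rho^j\Lambda_j=\rho^{M+1}\Lambda_{M+1}+b\sum_{i\ge j}\rho^iw_i$ and $\rho^M\to e^{-\alpha^2/2}$. By Kolmogorov's maximal inequality, molecules drawn from $q$ or $q^-$ are tame with probability $1-o(1)$. Moreover, $\Lambda_1$ converges to $N(2\mu,1)$ under $q$ and to $N(-2\mu,1)$ under $q^-$, together with its first two moments.

**Proof of part 2.** The event $\{\text{tame},\ \Lambda_1>\mu\}$ has probability $\Phi(\mu)+o(1)$ under $q$. By (10), on a good clock a type rule can produce this event only if the initial noise exceeds $\mu-o(1)$. That has probability $1-\Phi(\mu)+o(1)$.

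**Proof of part 1.** Given the clock, let $\mathbb P$ and $\hat{\mathbb Q}$ be the laws of an unguided run and of a run with exact guided rates. Let $h_j^-$ and $h_j^+$ be the values of $h$ just before and just after release $j$. The two samplers share their initial law and their ODE, so
$$d\hat{\mathbb Q}/d\mathbb P=\prod_jh_j^+/h_j^- .$$

We have $\mathbb E_qZ=O(br)$ and $\mathbb E_qZ^2-\mathbb E_pZ^2=O(b^2r^2)$. Expanding (8) for $|y|\le2R$ gives
$$\psi(y)=y\,\mathbb E_qZ+\tilde O(M^{-3/2}).$$
At a release, $\mathbb E_qZ$ drops by $b\tanh r$. On a run with tame output, $y=\Lambda_{j+1}+\tilde O(M^{-1/2})$ on both sides of release $j$. Therefore
$$\log(h_j^+/h_j^-)=rw_j-\log\cosh r-br\Lambda_{j+1}+\tilde O(M^{-3/2}).$$

By (9), $br\Lambda_{j+1}=2rw_j-\frac{2r}b(\Lambda_j-\Lambda_{j+1})$. Substituting and summing over $j$ gives
$$\log\frac{d\hat{\mathbb Q}}{d\mathbb P}=\Big(-r\sum_jw_j-M\log\cosh r\Big)+\frac{2\beta}\alpha(\Lambda_1-\Lambda_{M+1})+o(1).$$
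The first bracket is $\log(dq^-/dp)$, evaluated at the output.

Let $\mathbb Q^-$ be $\mathbb P$ reweighted by $dq^-/dp$. Its output law is $q^-$. Using $(1-e^x)_+\le|x|$,
$$\mathrm{TV}(\hat{\mathbb Q},\mathbb Q^-)=\mathbb E_{\mathbb Q^-}\Big(1-\frac{d\hat{\mathbb Q}}{d\mathbb Q^-}\Big)_+\le\frac{2\beta}\alpha\,\mathbb E_{q^-}|\Lambda_1-\Lambda_{M+1}|+o(1)\le\frac{4\beta}\alpha(1+\mu)+o(1).$$
Since $\mu\le\beta/\alpha$, this proves part 1 when $\beta/\alpha\le1/5$. Otherwise part 1 is trivial. ∎

### B.5 Proofs of Theorem 3 and Corollary 4

**Part 1.** Fix a clock, with first and last unmasking times $\tau_-$ and $\tau_+$. We compare our sampler with the guided flow, whose marginals are given by Fact 1.

Before $\tau_-$ our sampler is unguided. By Fact 2 and Pinsker's inequality, the distance between the two laws at that time is at most $\sqrt{\mathcal E_0/2}$, on average over clocks. A jump applies the same kernel to both laws. After $\tau_+$ we have $u=0$. So the distance can grow only between jumps.

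On such an interval, fix the unmasked types and let $\varrho_\tau$ be the conditional density of $z$ under $q$. Let $\phi_\tau$ be the flow map of (1). The continuity equation gives
$$\partial_\tau\big[\varrho_\tau(\phi_\tau)\det\nabla\phi_\tau\big]=-\operatorname{div}(\varrho_\tau u)(\phi_\tau)\,\det\nabla\phi_\tau .$$
The law of our sampler, pulled back by $\phi_\tau$, is constant. Hence the total growth of the distance is at most
$$\frac12\int_{\tau_-}^{\tau_+}\mathbb E_q\big|\operatorname{div}u+u\cdot\nabla\log\varrho_\tau\big|\,d\tau .$$

At each time, $u$ and its derivatives are bounded, and $\varrho_\tau$ has Gaussian tails. Integration by parts gives
$$\mathbb E_q(\operatorname{div}u+u\cdot\nabla\log\varrho_\tau)^2=\mathbb E_q\big[\|\nabla u\|_F^2-u^\top(\nabla^2\log\varrho_\tau)u\big]\le\mathbb E_q\big[\|\nabla u\|_F^2+|u|^2\big].$$
The inequality holds because $\nabla^2\log\varrho_\tau=\operatorname{Cov}_q(W\mid z,a_t)-I\succeq-I$. Finally,
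$$\mathbb E(\tau_+-\tau_-)=\int_0^1\frac{1-t^n-(1-t)^n}{t(1-t)}\,dt=2H_{n-1}.$$
Cauchy–Schwarz proves part 1. The proof uses the Jacobian energy only on $[\tau_-,\tau_+]$.

**Part 2.** Given the clock, another integration by parts yields
$$\mathbb E_q\|\nabla u\|_F^2=-\mathbb E_q\big[u\cdot(\Delta u+\nabla u\,\nabla\log\varrho_\tau)\big].$$
Here $\nabla\log\varrho_\tau=-\mathbb E_q[W\mid z,a_t]$. The matrix $\nabla u$ is a difference of posterior covariances of $W$. The Laplacian $\Delta u$ is a difference of contracted third central moments of $W$.

So the vector in parentheses has norm at most
$$C\big(\mathbb E_p[|W|^3\mid z,a_t]+\mathbb E_q[|W|^3\mid z,a_t]\big).$$
Since $q\le p/\underline f$, its $L^2(q)$ norm is at most $C\sqrt{n^3/\underline f}$. By Cauchy–Schwarz, the expected Jacobian energy on $[\tau_-,\tau_+]$ is at most $C\sqrt{n^3H_n\mathcal E_0/\underline f}$.

The proof of part 1 now gives
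$$\mathrm{TV}(\hat q_\infty,q)\le C\sqrt{H_n\mathcal E_0}+C\,(n^3H_n^3\mathcal E_0/\underline f)^{1/4}.$$
The second term dominates whenever the bound is nontrivial.

**Part 3.** The SDE with drift $m^q$ and guided jumps has the marginals of the $q$-interpolant. This follows as in Fact 1, using the Fokker–Planck equation between jumps.

Given the clock, the two processes have the same jump kernels. Their drifts are bounded and differ only on a bounded interval of $s$. By Girsanov's theorem, the divergence between their path laws is
$$\frac12\int\mathbb E_q|m^q-m^p|^2\,ds=\mathcal E_0 .$$
Pinsker's inequality completes the proof. ∎

**Proof of Corollary 4.** The upper bound is Theorem 3(1). For the lower bound, use Theorem 2(2) with $\alpha=\min\{1,\beta\}$. Choose $\beta$ so that $2C\alpha^2\beta^2=D$, where $C$ is the constant of Theorem 2. Then $\mathcal E_1\le D/\log n$, and $\mu\ge\alpha\beta/3=c\sqrt D$. ∎

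## C Discussion of Related Work

**Guidance.** For purely discrete flows, exact guided rates generate the target (Nisonoff et al., 2025; Wan et al., 2025). Lin et al. (2025) derive the multimodal guided flow and bound the error of one rate estimate. Dandapanthula and Boffi (2026) analyze the bias of finite-particle guidance in continuous models. That bias disappears as the number of particles grows, whereas ours persists at $K=\infty$.

Domingo-Enrich et al. (2025) show that dependence on the initial noise biases reward fine-tuning, and they remove it with a memoryless noise schedule. This is the closest conceptual precedent for Theorem 2(2). We do not know of an earlier example in which exact guided rates fail while the omitted velocity correction has vanishing energy.

**Stability of ODE samplers.** G. Li et al. (2024) and R. Li et al. (2024) show that an arbitrarily small, adversarially chosen score error can cause a large total variation error. Those examples do not settle our question, because here the error cannot be chosen freely. Both $v^p$ and $v^q$ are exact fields of data laws, and in a purely continuous flow such a pair obeys the bound $\sqrt{\mathcal E_0/2}$. The error in Theorem 1 is also visible in a single bit of the discrete output.

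For Theorem 3, the divergence estimate and the idea of interpolating between derivatives appear in Huang et al. (2024). The Girsanov argument is that of S. Chen et al. (2023).

**Tools.** Lemma 5 is secret sharing by random linear codes (H. Chen et al., 2007). Anari et al. (2024) used random linear codes to build hard instances for sampling from conditional marginals.

The threshold in Lemma 7 is of the type found by Baik et al. (2005). The second-moment bound is standard (Perry et al., 2018). Log-determinant statistics for weak spikes go back to Onatski et al. (2013), and Johnstone et al. (2021) obtain much finer asymptotics near the threshold for Wigner matrices. We gave a direct proof of the monotone form that we need.

Recursion (9) is that of Schalkwijk and Kailath (1966). Its formulation through conditional quantiles is posterior matching (Shayevitz and Feder, 2011).
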